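# Uncoupled Automata and Approximate Mixed Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A game with $m$ actions per player and payoffs in $[0,1]$ is played repeatedly by finite automata, each of which knows only its own payoff function. We ask how many states are needed so that the players' mixed actions, conditional on the public history, form a Nash $\varepsilon$-equilibrium in all but a fraction $\varepsilon$ of the periods in the long run. The answer is bounded *independently of the number of players*: for fixed $\varepsilon$, automata with stochastic transitions and $m^{O(\log^2 m\log\log m)}$ states suffice in every game. For small $\varepsilon$, at least $m^{\Omega(\log m)}$ states are necessary, and this is tight when the number of players is polynomial in $m$. With deterministic transitions and small $\varepsilon$, no bound independent of the number of players exists. Such a bound does exist if only the long-run frequencies have to be close to an $\varepsilon$-equilibrium.

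## 1 Introduction

A dynamic in a repeated game is *uncoupled* when each player's strategy is chosen on the basis of his own payoff function alone. Hart and Mas-Colell show in [10] that this restriction can prevent convergence to Nash equilibrium. In [11] they show that randomization and memory overcome it. Uncoupled strategies with finite memory can reach a pure Nash equilibrium when there is one, and a Nash $\varepsilon$-equilibrium in every game. One would like to know how much memory this takes.

Babichenko [3] answers the question for pure equilibria. With stochastic transitions, an automaton with $2m$ states is enough for a player with $m$ actions, however many opponents he has. But many games have no pure equilibrium. We ask whether a bound that does not involve the number $n$ of players holds for mixed equilibria, and thus for all games.

The known methods do not give one. The strategies of [11] search a grid of mixed action combinations, and their memory grows with $n$. The sampling method of Althöfer [1] and Lipton, Markakis and Mehta [12], as sharpened by Babichenko, Barman and Peretz [4], describes an approximate equilibrium by a list of $O(\log m+\log n)$ actions per player. Arieli and Babichenko [2] remove the term $\log n$, but they exempt a small fraction of the players from the equilibrium condition. There is also a real obstacle. If the mixed action of a player is determined by the current state of his automaton, then the number of states must grow with $n$ (Theorem 9).

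Our main result, Theorem 4, is that with stochastic transitions a number of states independent of $n$ nevertheless suffices, with no player exempted. The number is quasi-polynomial in $m$. Theorem 3 shows that quasi-polynomial growth is unavoidable, in contrast with the linear growth in [3]. The convergence criterion is of the kind used by Foster and Young [9]: the behavior probabilities form an $\varepsilon$-equilibrium most of the time.

The idea is that no player remembers his own mixed action. The population jointly holds a short code for an equilibrium, and from time to time displays it through its actions. While the code is on display, each player uses it to draw his next few actions in private.

Section 2 contains the model and a summary of the results. Section 3 gives bounds that match when there are few players. Section 4 treats an arbitrary number of players, going through the classes of automata of [3]. Two lemmas are proved in Appendices A and B.

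## 2 The Model

### 2.1 The Game

There are $n\ge2$ players, each with the action set $[m]=\{1,\dots,m\}$, where $m\ge2$. Put $A=[m]^n$. A game is a tuple $U=(u^1,\dots,u^n)$ of functions $u^i:A\to[0,1]$, extended multilinearly to mixed actions. The *regret* of a mixed action combination $x=(x^1,\dots,x^n)$ is

$$\operatorname{reg}_U(x)=\max_{i}\ \max_{b\in[m]}\ \big[u^i(b,x^{-i})-u^i(x)\big].$$

We call $x$ a *Nash $\varepsilon$-equilibrium* if $\operatorname{reg}_U(x)\le\varepsilon$. Distances between distributions are in total variation. Moving every $x^i$ by at most $\delta$ changes the regret by at most $2n\delta$.

Throughout, $0<\varepsilon\le1/2$, logarithms are natural, and

$$\gamma=\frac1{\lceil 8/\varepsilon\rceil},\qquad \ell=\log\frac m\gamma,\qquad \lambda=\frac{2\log(4m)}\gamma,\qquad D=\lceil60\lambda^2\log\lambda\rceil .$$

None of these depends on $n$. The constants in $O(\cdot)$ are absolute unless $\varepsilon$ is said to be fixed. The notation $\tilde O(\cdot)$ also hides a fixed power of $\log\lambda$.

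### 2.2 The Dynamic Setup

The game is played in periods $t=1,2,\dots$, and the realized action combination $a(t)$ is observed by all. The *behavior* $x^i(t)$ of player $i$ is the conditional distribution of $a^i(t)$ given $a(1),\dots,a(t-1)$. The players randomize independently, so the conditional distribution of $a(t)$ is the product of the $x^i(t)$. We write $x(t)=(x^1(t),\dots,x^n(t))$.

### 2.3 Automata

We use the automata of [3]. A *$k$-automaton* for player $i$ has a set $\Psi^i$ of at most $k$ states, a starting state, an action function $f^i:\Psi^i\to\Delta([m])$, and a transition function $g^i:A\times\Psi^i\to\Delta(\Psi^i)$. In state $s$ the player draws his action from $f^i(s)$, observes the combination $a$, and draws his next state from $g^i(a,s)$. States are private.

The automaton has *pure actions* if all values of $f^i$ are point masses, and *deterministic transitions* if all values of $g^i$ are. When these restrictions are not imposed, we speak of *mixed actions* and *stochastic transitions*.

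### 2.4 Strategy Mappings

An *uncoupled strategy mapping* assigns to each player $i$ an automaton that depends on the game only through $u^i$. It may depend on $i,n,m$ and $\varepsilon$.

We call it an *$\varepsilon$N-mapping* if in every game, almost surely, the set of periods in which $x(t)$ is a Nash $\varepsilon$-equilibrium has lower density at least $1-\varepsilon$. It is *steady* if every game has one Nash $\varepsilon$-equilibrium $y$ such that, almost surely, $\{t:x(t)=y\}$ has lower density at least $1-\varepsilon$. The $\varepsilon$N-mappings that we construct are steady, while our impossibility results apply to all $\varepsilon$N-mappings.

### 2.5 The Results

For games with few players:

- There is a steady $\varepsilon$N-mapping with $\log k=O(\varepsilon^{-2}\log m\,\log(mn/\varepsilon))$ (Theorem 2).
- If $\varepsilon\le10^{-5}$ and $m$ exceeds a fixed power of $1/\varepsilon$, then for every $n\ge2$, every $\varepsilon$N-mapping has $\log k=\Omega(\varepsilon^{-2}\log^2m)$ (Theorem 3). In this range the two bounds match when $n$ is at most a fixed power of $m$.

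For an arbitrary number of players, the bounds on $\log k$ that are independent of $n$ are as follows (Theorems 4 and 9):

| | mixed actions | pure actions |
|---|---|---|
| stochastic transitions | $\tilde O(\varepsilon^{-4}\log^3m)$ | $\tilde O(\varepsilon^{-4}\log^3m)$ |
| deterministic transitions | none, if $\varepsilon\le1/20$ | none, if $\varepsilon\le1/20$ |

- If only the long-run distribution of play has to be within $\varepsilon$ of a Nash $\varepsilon$-equilibrium, then $\log k=\tilde O(\varepsilon^{-2}\log^3m)$ suffices in all four classes (Theorem 10).

For large $n$ we do not close the gap between $\log^2m$ and $\log^3m$. As in [3], only states are counted. Our transition functions use large tables, whose existence is proved by the probabilistic method. The time to reach equilibrium is exponential in $n$, as it must be for any uncoupled dynamic when $\varepsilon$ is small [5].

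## 3 Games with Few Players

### 3.1 Joint computation

We will use the familiar fact that a row of finite automata can serve as the tape of a Turing machine.

A *machine* is a deterministic one-tape Turing machine whose program and alphabet do not depend on $n,m,\varepsilon$ or $U$. Its tape, which may have several tracks, consists of $n$ consecutive *segments* of $\beta\ge\log_2m$ cells. The initial content may depend on $n,m,\varepsilon$, but not on $U$.

The machine can also make a *query*. In a query, a designated field of each segment $i$ is read as an action $a^i$. The content $c$ of segment $i$ is then replaced by $Q^i(c,a)$, where $a=(a^1,\dots,a^n)$. The function $Q^i$ is arbitrary and may depend on $u^i$.

**Lemma 1** *Every machine can be run by uncoupled automata with deterministic transitions, pure actions and $2^{O(\beta)}$ states. Each step takes a constant number $\rho$ of periods. After each step, player $i$ knows segment $i$ and the control state.*

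**Proof.** Player $i$ stores segment $i$, the control state, the time modulo $\rho$, and the position of the head if it is in his segment.

The player who has the head performs the step. In the first $\rho-1$ periods he announces the new control state, and whether the head leaves his segment to the left, to the right, or not at all. He uses a word in the actions 1 and 2 that contains at least one 2, while the others play 1. With a constant amount of additional memory, each player records this word and notes whether its sender is his left or right neighbor. This tells him whether he receives the head.

In the last period, if a query is due, each player $i$ plays $a^i$, observes $a$, and applies $Q^i$. Otherwise all play 1. ■

Suppose that $\beta$ is at least a large constant times $\ell$, and that the machine can compute the coordinates of a mixed action combination $y$. Then it can compute $\operatorname{reg}_U(y)$ to within $\gamma$, using $O(n\ell)$ further cells. To evaluate an expected payoff, it runs through all $a\in A$ and obtains $O(\log(1/\gamma))$ digits of $u^i(a)$ by a query. It multiplies by the probabilities one at a time, keeps $O(n\ell)$ digits of each partial product, and adds up the results.

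### 3.2 Stochastic transitions, and pure or mixed actions

The upper bound follows from a theorem of [4]. There is an absolute constant $c$ such that, for every integer $K\ge c\gamma^{-2}\log(mn/\gamma)$, every game has a Nash $\gamma$-equilibrium in which each player randomizes uniformly over a list of $K$ actions, repetitions allowed.

**Theorem 2** *For all $n,m,\varepsilon$ there is a steady uncoupled $\varepsilon$N-mapping to $k$-automata with stochastic transitions and pure actions, where $\log k=O(\varepsilon^{-2}\log m\,\log(mn/\varepsilon))$.*

**Proof.** Take the least $K$ as above. A machine with $\beta=O(K\log m)$ runs through all $n$-tuples of lists, keeping the $i$th list in segment $i$. It halts at the first tuple whose computed regret is at most $2\gamma$. Such a tuple exists, and its true regret is at most $3\gamma\le\varepsilon$. From then on, the state of a player consists of his list and his next action, and every transition draws that action afresh from the list. ■

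For the lower bound we hide a small set of actions, as Daskalakis and Papadimitriou [8] do for oblivious algorithms. Here the set is hidden from the very player who has to use it. His opponent can describe it to him, but cannot do so quickly while staying in equilibrium. So he has to remember it.

**Theorem 3** *There are absolute constants $c,c'>0$ such that the following holds. Let $\varepsilon\le10^{-5}$, $m\ge\varepsilon^{-c'}$ and $n\ge2$. Then every uncoupled $\varepsilon$N-mapping to $k$-automata, with stochastic transitions and mixed actions, satisfies $\log k\ge c\,\varepsilon^{-2}\log^2m$.*

**Proof.** Put $\theta=1/\lfloor1/(16\varepsilon)\rfloor$ and $M=\lfloor m^{1/200}\rfloor$. Let $w$ be the largest multiple of $2/\theta$ not exceeding $\log M/(32\theta^2)$. Then $\theta\ge16\varepsilon$. For $c'$ large, $w=\Theta(\varepsilon^{-2}\log m)$ and $(w+1)^2\le M^{1/10}$.

*A matrix.* Let $Z$ be an $m\times M$ matrix of independent fair bits. Consider sets $T\subset S\subset[m]$ with $|T|=w$ and $|S|=2w$. Let $J(S,T)$ be the set of columns with exactly $w/2$ ones in the rows of $T$ and exactly $(1/2+2\theta)w$ ones in the rows of $S\setminus T$.

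By the entropy estimate for binomial coefficients, a column lies in $J(S,T)$ with probability at least

$$(w+1)^{-2}e^{-16\theta^2w}\ge M^{-3/5}.$$

Hence $|J(S,T)|\ge M^{1/3}$, except with probability at most $\exp(-M^{1/3}/4)$.

Given $J(S,T)$, its columns are independent. Their entries have mean $1/2+2\theta$ in the rows of $S\setminus T$, and mean $1/2$ in all other rows. If $|J(S,T)|\ge M^{1/3}$, the average of a given row over $J(S,T)$ is within $\theta/4$ of its mean, except with probability at most $2\exp(-\theta^2M^{1/3}/8)$.

There are at most $m^{2w+1}$ choices of $S$, $T$ and a row. So we can fix a matrix $Z$ for which none of these exceptions occurs. Extend it by zero columns to an $m\times m$ matrix.

*A two-player game for each $S$.* The *receiver* chooses a row $a$ and the *sender* chooses a column $b$. A column is *allowed* if its average over $S$ is exactly $1/2+\theta$. In particular, the columns in $J(S,T)$ are allowed. Put $G(a,b)=Z(a,b)$ if $b$ is allowed, and $G(a,b)=Z(a,b)+2$ otherwise. The receiver gets $Z(a,b)$, which does not depend on $S$. The sender gets $1-G(a,b)/3$.

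Let $(x,y)$ be a Nash $\varepsilon$-equilibrium. An allowed column gives the sender at least $1/3$ more than any column that is not allowed, so

$$y([m]\setminus[M])\le3\varepsilon.\tag{1}$$

The receiver can deviate to the uniform distribution on $S$, and the sender to the uniform distribution on $J(S,T)$. Therefore

$$\tfrac12+\theta-\varepsilon\le G(x,y)\le\tfrac12+\tfrac\theta4+2\theta\,x(S\setminus T)+3\varepsilon .$$

Since $\theta\ge16\varepsilon$, it follows that

$$x(S\setminus T)\ge\tfrac14\quad\text{for every }T\subset S\text{ with }|T|\le w.\tag{2}$$

*The count.* Form $q=\lfloor n/2\rfloor$ pairs of players. Pair $j$ plays the game above with a set $S_j$, where $S_1,\dots,S_q$ are independent and uniformly distributed. If one player is left over, he gets 1 from action 1 and 0 otherwise, and we count him as a sender. He also satisfies (1). The automata of the receivers do not depend on the sets $S_j$.

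Call a period *bad* if $x(t)$ is not a Nash $\varepsilon$-equilibrium. By Fatou's lemma, there is a window of $w$ consecutive periods in which the expected number of bad periods is at most $2\varepsilon w$. The expectation is over both the sets and the play.

Let $X$ be the sum over $j$ of the number of distinct elements of $S_j$ that receiver $j$ plays in the window. Let $Y$ be the total number of actions outside $[M]$ that the senders play in the window. By (2) and (1),

$$\mathbb EX\ge(1-2\varepsilon)qw/4,\qquad \mathbb EY\le10\varepsilon qw .$$

Since $X\le qw$, the event $\{X\ge qw/8,\ Y\le qw/100\}$ has probability at least $1/10$.

Now fix the random numbers that the receivers use during the window; they are independent of the sets $S_j$. The receivers' actions are then determined by two things:

- their states at the start of the window, for which there are at most $k^q$ possibilities;
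- the senders' actions in the window, for which there are at most $(2M)^{2qw}m^{qw/100}\le4^{qw}m^{qw/50}$ possibilities with $Y\le qw/100$.

For any fixed array of receivers' actions, the probability over the sets that $X\ge qw/8$ is at most $2^{qw}(2w/m)^{qw/8}$. A union bound gives

$$\tfrac1{10}\le k^q\,8^{qw}\,m^{qw/50}\,(2w/m)^{qw/8}.$$

As $1/8-1/50>1/10$, we get $k\ge m^{w/10}$ when $c'$ is large. ■

## 4 Games with Any Number of Players

### 4.1 Stochastic transitions, and pure or mixed actions

We now remove the dependence on $n$.

**Theorem 4** *For all $n,m,\varepsilon$ there is a steady uncoupled $\varepsilon$N-mapping to $k$-automata with stochastic transitions and pure actions, where*

$$\log k=O(\varepsilon^{-4}\ell^2\log m\,\log\lambda)=\tilde O(\varepsilon^{-4}\log^3m).$$

*In particular, $k$ does not depend on $n$.*

Put $n_0=(m/\gamma)^{c_0}$, where $c_0$ is a large absolute constant. For $n<n_0$ the result follows from Theorem 2. In the rest of this subsection we assume $n\ge n_0$.

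We need two lemmas. The first finds a low-dimensional face on which approximate equilibria are not too rare.

A *support* is a tuple $S=(S^1,\dots,S^n)$ of nonempty subsets of $[m]$. Write $|S|=\sum_i|S^i|$, $\Delta_S=\prod_i\Delta(S^i)$ and $b^i=\min S^i$. A pair $(i,a)$ is *free* if $a\in S^i\setminus\{b^i\}$. Volume on $\Delta_S$ is Lebesgue measure in the coordinates $x^i_a$ of the free pairs. If there are no free pairs, the single point of $\Delta_S$ has volume 1.

**Lemma 5** *Every game has a support $S$ with $|S|\le Dn$ such that the Nash $\gamma$-equilibria in $\Delta_S$ have volume at least $v_0:=(60m\lambda)^{-3Dn}$.*

The proof is in Appendix A.

The second lemma bounds the number of games that can be told apart when all players tremble. Let $\bar x^i$ be the mixture of $x^i$, with weight $1-\gamma$, and the uniform distribution, with weight $\gamma$. Put

$$h=\lfloor\gamma n/12\rfloor,\qquad R=m^{n-2h}.$$

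**Lemma 6** *Let $n\ge n_0$. There is a set $\mathcal U_0$ of fewer than $2^R$ games with the following property. For every game $U$ there is $U_0\in\mathcal U_0$ such that $|\operatorname{reg}_U(\bar x)-\operatorname{reg}_{U_0}(\bar x)|\le2\gamma$ for all $x$.*

The proof is in Appendix B.

Let $C$ be the least integer with $m^{hC}\ge2/v_0$, and put $L=Cm^2/\gamma$. Then

$$C=O\Big(\frac{D\ell}{\gamma\log m}\Big),\qquad \log L=O(\ell).$$

A *table* is an array of numbers $H^i_{c,a}(r,z)\in[0,1)$, indexed by $i\in[n]$, $c\in[C]$, $a\in[m]$, $r\in[m]^{n-2h}$ and $z\in[m]^h$.

**Definition 7** *A **code** consists of:*

- *a word $r\in[m]^{n-2h}$ and words $z_1,\dots,z_C\in[m]^h$;*
- *a support $S$ with $|S|\le Dn$;*
- *vectors $N^i\in\mathbb Z_{\ge0}^m$ with $N^i_a=Cm$ for $a\notin S^i$, and $\sum_aN^i_a=L-C(|S^i|-1)$.*

*Given a table, the code **represents** the mixed action combination $y$ defined by*

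$$y^i=\frac1L\Big(N^i+\sum_{c=1}^C\ \sum_{a\in S^i\setminus\{b^i\}}\big[H^i_{c,a}(r,z_c)\,e_a+\big(1-H^i_{c,a}(r,z_c)\big)e_{b^i}\big]\Big),\tag{3}$$

*where $e_a$ is the $a$th unit vector.*

A code can be written with $O(nD\ell)$ bits, which is a bounded number of bits per player. The fine digits of $y$ come from the table.

**Lemma 8** *Let $n\ge n_0$. There is a table, whose entries have $\lceil\log_2n\rceil$ binary digits, such that every game has a Nash $6\gamma$-equilibrium that is represented by a code.*

**Proof.** We use pairwise independent sampling [7], with sums of table entries as in [6]. At first let the entries be independent and uniform in $[0,1)$.

Fix $U_0\in\mathcal U_0$, and define a game $V$ by $v^i(a)=u_0^i(a^i,\bar a^{-i})$. Take the support $S$ that Lemma 5 gives for $V$, and let $E$ be the compact set of Nash $\gamma$-equilibria of $V$ in $\Delta_S$. We have $v^i(b,x^{-i})=u_0^i(b,\bar x^{-i})$, and a player's own tremble costs him at most $\gamma$. Hence $\operatorname{reg}_{U_0}(\bar x)\le2\gamma$ for all $x\in E$.

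Consider the torus with one coordinate in $\mathbb R/\mathbb Z$ for each free pair. Let $E'$ be the image of $E$ under $x\mapsto(L\bar x^i_a\bmod1)$. Since

$$L\bar x^i_a=(L-Cm^2)\,x^i_a+Cm,$$

this map is multiplication by a positive integer, which is measure preserving on the torus. So $E'$ has measure at least $v_0$.

Fix $r$. Every tuple $(z_1,\dots,z_C)$ gives a point of the torus, with coordinates $\sum_cH^i_{c,a}(r,z_c)\bmod1$. These $m^{hC}$ points are uniformly distributed. They are pairwise independent, because when two tuples differ, one of the sums contains a uniform vector that does not occur in the other. By Chebyshev's inequality, they all miss $E'$ with probability at most $1/(m^{hC}v_0)\le1/2$.

Different words $r$ use independent entries, so the probability of missing $E'$ for every $r$ is at most $2^{-R}$. Since $|\mathcal U_0|<2^R$, some table succeeds for all $U_0\in\mathcal U_0$ at once. Fix such a table.

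For each $U_0$ we now have $x\in E$ and $r,z_1,\dots,z_C$ such that $L\bar x^i_a-\sum_cH^i_{c,a}(r,z_c)$ is an integer for every free pair. Define $N^i$ by (3) with $y=\bar x$. Its coordinates outside $S^i$ equal $Cm$, and its free coordinates are integers. The coordinate $b^i$ is then an integer too, because the coordinates sum to $L-C(|S^i|-1)$. All coordinates are nonnegative, because $L\bar x^i_a\ge Cm$ and at most $C(m-1)$ has been subtracted. Thus $\bar x$ is represented by a code.

Given any game $U$, choose $U_0$ by Lemma 6. Then $\operatorname{reg}_U(\bar x)\le4\gamma$. Finally, round the table down to $\lceil\log_2n\rceil$ digits. This moves each $y^i$ by at most $Cm/(Ln)\le\gamma/n$, and so adds at most $2\gamma$ to the regret. ■

**Proof of Theorem 4.** Fix a table as in Lemma 8. It does not depend on the game, so it can be built into the automata.

*The search.* A machine runs through all codes, and stops at the first one for which the computed regret of $y$ is at most $7\gamma$. By Lemma 8 it does stop, and then $\operatorname{reg}_U(y)\le8\gamma\le\varepsilon$.

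To evaluate (3), the machine reads the table one digit at a time. It makes a query with the action combination $(r,z,j)$, where the last $h$ letters $j$ specify $c$, $a$ and the position of a digit. There is room for this because $m^h\ge Cm\lceil\log_2n\rceil$. The function $Q^i$ returns that digit of $H^i_{c,a}(r,z)$. The search uses $O(nD\ell)$ cells.

*Preparing the display.* The machine next converts the code into a short sequence of action combinations, which we regard as words of $n$ letters.

The *record* of player $i$ lists the pairs $(a,N^i_a)$ for $a\in S^i$, with a flag marking the last pair. It has $\kappa|S^i|$ letters, where $\kappa=O(\ell/\log m)$. Pack the records greedily into words, in the order of the players and without splitting any record. Begin each word with the indices of the first and last players whose records it contains. Since $n\ge n_0$, this heading and any one record together take at most $n/2$ letters. So all words but the last are at least half filled with records, and there are at most $2D\kappa+1$ of them.

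After these words, append the $C$ words $(r,z_c,1,\dots,1)$, for $c=1,\dots,C$. Padding with unused words if necessary, we obtain a sequence of fixed layout and of length

$$W=O\Big(\frac{D\ell}{\gamma\log m}\Big).$$

The machine writes the $i$th letter of each word in segment $i$, and halts. Segments of length $\beta=O(D\ell/\gamma)$ suffice for everything so far.

*The cycle.* By Lemma 1, all players learn at the same time that the machine has halted. From then on they repeat a cycle of $W+B$ periods, where $B=\lceil W/\varepsilon\rceil$. In the first $W$ periods each player plays his stored letters, so the $W$ words are displayed one after another.

When the word containing the record of player $i$ is displayed, $S^i$ and $N^i$ can be read from the input of his transition function. In this transition he draws $B$ independent *tickets*. A ticket is

- the action $a$ with probability $N^i_a/L$, for each $a\in[m]$;
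- the triple $(c,a,b^i)$ with probability $1/L$, for each $c\in[C]$ and $a\in S^i\setminus\{b^i\}$.

He keeps the tickets, and does not store the record.

Later the word $(r,z_c,1,\dots,1)$ is displayed. In the transition that follows, he replaces each ticket of the form $(c,a,b)$, independently, by $a$ with probability $H^i_{c,a}(r,z_c)$ and by $b$ otherwise.

At the end of the display all his tickets are actions. By (3), they are independent draws from $y^i$. He plays them in order in the remaining $B$ periods.

*The behavior.* Given the game, the search and the displays are deterministic. The tickets are independent across players, positions and cycles. Hence a ticket is independent of the public history that precedes its use, and $x(t)=y$ in each of the last $B$ periods of every cycle. These periods have density $B/(W+B)\ge1-\varepsilon$.

*The states.* Until the machine halts, $2^{O(\beta)}$ states suffice. Afterwards a player stores $W$ letters, his position in the cycle, and $B$ tickets. This takes at most $m^W(W+B)(1+m+Cm^2)^B$ states. Therefore

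$$\log k=O(\beta+B\ell)=O\Big(\frac{D\ell^2}{\varepsilon^2\log m}\Big)=O(\varepsilon^{-4}\ell^2\log m\,\log\lambda).$$

The automaton of player $i$ depends on the game only through $Q^i$, and so only through $u^i$. ■

### 4.2 Deterministic transitions and mixed actions

For pure equilibria, the construction of [3] for this class uses only three more states than the one with stochastic transitions. For mixed equilibria the difference between the two classes is unbounded. The proof uses observers of sums of actions, as in [2, Proposition 1], and adds feedback from the observers to the observed players.

**Theorem 9** *Let $m\ge2$ and $\varepsilon\le1/20$. For every $k$ and all sufficiently large $n$, there is no uncoupled $\varepsilon$N-mapping to $k$-automata with deterministic transitions and mixed actions.*

**Proof.** Put $\delta=1/(8k)$, and choose $d$ with $e^{-\delta^2d/2}\le1/4$. For $j\le d$, let $\alpha_j$ be the indicator that player $j$ plays action 1. We define a game for each $p^*\in[1/4,3/4]^d$.

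Besides the first $d$ players there are $J$ *panels*. Each panel contains, for every $\sigma\in\{-1,1\}^d$, a *committee* of $I$ players. The numbers $I$ and $J$ will depend only on $k$. Any remaining players always get 0.

A member of a committee $\sigma$ who plays action 1 gets 1 if $\langle\sigma,\alpha-p^*\rangle>\delta d$, and 0 otherwise. Any other action gives him $1/2$. A committee *objects* if more than half of its members play 1. The *verdict* of a panel is the lexicographically first $\sigma$ whose committee objects, or the zero vector if none does. Let $\bar\sigma$ be the average of the $J$ verdicts.

Player $j\le d$ gets 1 if $\alpha_j=1$ and $\bar\sigma_j<0$, or if $\alpha_j=0$ and $\bar\sigma_j\ge0$. Otherwise he gets 0.

The payoff of player $j\le d$ does not depend on $p^*$, and so neither does his automaton. With deterministic transitions, the history determines his state. His probability of playing action 1 is thus always one of $k$ fixed numbers. Choose $p_j^*\in[1/4,3/4]$ at distance at least $1/(4k)=2\delta$ from all of them.

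It remains to show that no Nash $\varepsilon$-equilibrium has $|p_j-p_j^*|\ge2\delta$ for all $j\le d$, where $p_j=\mathbb E\alpha_j$. Assume that one does.

Call $\sigma$ *high* if $\langle\sigma,p-p^*\rangle\ge2\delta d$, and *low* if $\langle\sigma,p-p^*\rangle\le\delta d/2$. By assumption, some $\sigma$ is high. By Hoeffding's inequality, action 1 is better by at least $1/4$ for the members of a high committee, and worse by at least $1/4$ for the members of a low one. So they play it with probability at least $0.8$ and at most $0.2$, respectively.

For $I$ large, the following holds in each panel with probability at least $1-\delta/8$: all high committees object, and no low one does. Hence $\tau=\mathbb E\bar\sigma$ satisfies

$$\langle\tau,p-p^*\rangle\ge(1-\delta/8)\,\delta d/2-\delta d/8\ge\delta d/4.$$

The verdicts are independent. So for $J$ large, whenever $|\tau_j|>\delta/8$, the sign of $\bar\sigma_j$ agrees with that of $\tau_j$ with probability at least $3/4$. For such $j$, the equilibrium condition gives $p_j\le2\varepsilon$ if $\tau_j>0$, and $p_j\ge1-2\varepsilon$ if $\tau_j<0$. In both cases $\tau_j(p_j-p^*_j)\le0$. Every other $j$ contributes at most $\delta/8$. Thus $\langle\tau,p-p^*\rangle\le\delta d/8$, a contradiction. ■

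### 4.3 Deterministic transitions and pure actions

Theorem 9 covers this class too. But the empirical distribution of play, the other object studied in [11], can be brought close to equilibrium with no randomization at all.

**Theorem 10** *For all $n,m,\varepsilon$ there is an uncoupled strategy mapping to $k$-automata with deterministic transitions and pure actions, where $\log k=\tilde O(\varepsilon^{-2}\log^3m)$, with the following property. In every game, the empirical distribution of $a(1),\dots,a(t)$ converges to a limit within $\varepsilon$ of $y^1\times\dots\times y^n$, for some Nash $\varepsilon$-equilibrium $y$.*

**Proof.** Find $y$ by the search of Theorem 2 if $n<n_0$, and by the search of Theorem 4 otherwise. Both are deterministic, and both fit in segments of length $\beta=\Theta(D\ell)$. Put $K=2^{c\beta n}$, where $c$ is a large integer constant, and write $y(a)=\prod_iy^i_{a^i}$.

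The machine now repeats the following pass forever. For each $a\in A$, it computes an integer $K_a\ge0$ with $|K_a-Ky(a)|\le2$. It writes $a^i$ in an *output field* of each segment $i$. It then counts down from $K_a$ on a counter of fixed length, spending the same number of steps on every decrement. Segments of length $O(\beta)$ suffice for this.

Apart from the counting, a pass takes $m^n(c\beta n)^{O(1)}$ steps. For $c$ large, both this number and the total rounding error $2m^n$ are at most $\gamma K/4$. So the distribution of the output fields over the steps of a pass is within $\gamma$ of $y$.

After every step, insert $\rho/\gamma$ periods in which each player plays the action in his output field. This multiplies the number of states by $O(1/\gamma)$. The play is eventually periodic, and its limit distribution is within $2\gamma\le\varepsilon$ of $y$. ■

## 5 Appendix A. Proof of Lemma 5.

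**Proof.** We add a random bonus to each action, and bound the probability of an equilibrium in a given set by a change of variables. The method is related to McLennan's computation of the expected number of equilibria [14]. The link between Gumbel bonuses and logit probabilities is classical [13].

Denote the game by $V=(v^1,\dots,v^n)$. For a support $S$, put $s_i=|S^i|$, and let $E_S$ be the set of Nash $\gamma$-equilibria whose support is exactly $S$. Define

$$p^i_a(x)=\frac{e^{\lambda v^i(a,x^{-i})}}{\sum_{b}e^{\lambda v^i(b,x^{-i})}},\qquad P_S(x)=\prod_i\prod_{a\in S^i}p^i_a(x),\qquad J_S(x)=\prod_i\prod_{a\in S^i}(x^i_a)^{-1/2}.$$

**Claim 1:**

$$2^{-n}\le\sum_S\lambda^{|S|}\prod_i(s_i-1)!\int_{E_S}P_S(x)J_S(x)\,dx.\tag{4}$$

Proof: Give player $i$ a bonus $\xi^i_a$ for playing $a$. The bonuses are independent, with $\Pr(\xi^i_a\le t)=\exp(-e^{-\lambda t})$. Each lies outside $[-\gamma/2,\gamma/2]$ with probability at most $1/(2m)$. So with probability at least $2^{-n}$ they all lie in this interval. In that case the perturbed game has a Nash equilibrium in some $E_S$.

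Fix $S$, and put $F^i_a(x)=v^i(b^i,x^{-i})-v^i(a,x^{-i})$. If $x\in E_S$ is an equilibrium of the perturbed game, then

$$\xi^i_a=\xi^i_{b^i}+F^i_a(x)\ \text{ for free }(i,a),\qquad \xi^i_a\le\xi^i_{b^i}+F^i_a(x)\ \text{ for }a\notin S^i .$$

The equalities express $\xi$ as a smooth function of $x$ and of the non-free bonuses. Its Jacobian determinant is, up to sign, $\det F'(x)$, where $F'$ is the matrix of derivatives of the free components of $F$ with respect to the free coordinates. By the area formula, the probability of an equilibrium in $E_S$ is at most the integral of $|\det F'(x)|$ times the density of $\xi$. The integral is over $x\in E_S$ and the non-free bonuses that satisfy the inequalities.

We integrate over the bonuses first. For player $i$, put $\zeta=\lambda(\xi^i_{b^i}+v^i(b^i,x^{-i}))$ and $Z=\sum_be^{\lambda v^i(b,x^{-i})}$. His bonuses contribute the factor

$$\lambda^{s_i-1}\prod_{a\in S^i}e^{\lambda v^i(a,x^{-i})}\int_{\mathbb R}e^{-s_i\zeta}\exp(-Ze^{-\zeta})\,d\zeta=\lambda^{s_i-1}(s_i-1)!\prod_{a\in S^i}p^i_a(x).$$

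It remains to show that $|\det F'(x)|\le J_S(x)$. Each $F^i_a$ is the multilinear extension of a function $\phi:A\to[-1,1]$. Its derivative in a direction $\eta$ tangent to $\Delta_S$ is

$$\mathbb E_{a\sim x}\Big[\phi(a)\sum_j\eta^j_{a^j}/x^j_{a^j}\Big].$$

The terms of the sum are independent and have mean zero. By the Cauchy–Schwarz inequality, the square of the derivative is therefore at most $\sum_j\sum_{b\in S^j}(\eta^j_b)^2/x^j_b$.

Let $G$ be the matrix of this quadratic form in the free coordinates. It has one block for each player $j$, equal to $\operatorname{diag}(1/x^j_b)+\mathbf 1\mathbf 1^{\mathsf T}/x^j_{b^j}$, whose determinant is $\prod_{b\in S^j}1/x^j_b$. Every row of $F'G^{-1/2}$ has Euclidean norm at most 1. Hadamard's inequality gives $|\det F'|\le\sqrt{\det G}=J_S(x)$. □

Next we show that large supports contribute little to (4). Let $\nu_S$ be the probability measure on $\Delta_S$ with density proportional to $J_S$. By Dirichlet's integral,

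$$\int_{\Delta_S}J_S\,dx=\prod_i\frac{\pi^{s_i/2}}{\Gamma(s_i/2)}.\tag{5}$$

**Claim 2:** For fixed sizes $s_1,\dots,s_n$,

$$\prod_is_i!\sum_{S:\,|S^i|=s_i\ \forall i}\ \int P_S\,d\nu_S\le\prod_im\,(es_i)^{\lambda^2/8}.$$

Proof: Fix $x$ with support $S$, and draw $a(1),a(2),\dots$ independently from $x$. Let $q^i_1$ be the uniform distribution on $[m]$. For $t\ge1$, let $q^i_{t+1}$ be the distribution on $[m]$ with

$$q^i_{t+1}(b)\ \propto\ \exp\Big(\frac\lambda t\sum_{t'\le t}v^i(b,a^{-i}(t'))\Big).$$

By Hoeffding's lemma, the expression on the right has expectation at most $\exp(\lambda v^i(b,x^{-i})+\lambda^2/(8t))$. Applying Jensen's inequality to the logarithm of the normalizing sum, we get

$$\mathbb E\log q^i_{t+1}(b)\ge\log p^i_b(x)-\frac{\lambda^2}{8t}.$$

Also $\log q^i_1(b)\ge\log p^i_b(x)-\log m$.

Let $t(i,b)$ be the first time at which player $i$ draws $b$, and put

$$\Pi=\prod_i\prod_{b\in S^i}q^i_{t(i,b)}(b).$$

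For a fixed $i$, the times $t(i,b)$ are distinct, and one of them equals 1. They depend only on the draws of player $i$, whereas the distributions $q^i_t$ depend only on the draws of the others. Since $\sum_{t<s_i}1/t\le\log(es_i)$, we obtain

$$\mathbb E\,\Pi\ge\exp(\mathbb E\log\Pi)\ge P_S(x)\prod_im^{-1}(es_i)^{-\lambda^2/8}.\tag{6}$$

Now let $x$ be drawn from $\nu_S$, and write $\mathbb E_S$ for the expectation over both $x$ and the draws. Describe the draws by a *pattern* and a *labeling*. The pattern replaces each action of each player by its rank in his order of first appearances. The labeling lists each $S^i$ in that order.

The measure $\nu_S$ is invariant under permutations of each $S^i$. Hence the labeling is uniform among its $\prod_is_i!$ possibilities and independent of the pattern, and the law of the pattern depends only on the sizes. It follows that $\prod_is_i!\,\sum_S\mathbb E_S\Pi$ is the expectation, over the pattern, of the sum of $\Pi$ over all labelings by elements of $[m]$ that are distinct for each player.

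For a fixed pattern this sum is at most 1. Indeed, the factor of $\Pi$ that belongs to a label is a probability distribution in that label, determined by labels that appeared strictly earlier. Drop the requirement of distinctness, and sum over the labels from the latest to the earliest; the result is 1. Together with (6), this proves the claim. □

We use (5), Claim 2 and the inequality $s\,\Gamma(s/2)\ge(s/2e)^{s/2}$. They show that the supports of sizes $s_1,\dots,s_n$ contribute at most $\prod_i\omega(s_i)$ to (4), where

$$\omega(s)=m\,(es)^{\lambda^2/8}\,(2\pi e\lambda^2/s)^{s/2}.$$

We have $\log(es)\le2\log\lambda+s/\lambda^2$, and $(z/s)^{s/2}\le e^{z/(2e)}$ for all $z>0$. Therefore

$$e^{2s}\omega(s)\le m\lambda^{\lambda^2/4}\,(2\pi e^{21/4}\lambda^2/s)^{s/2}\le m\lambda^{\lambda^2/4}e^{221\lambda^2}\le e^{D-2},$$

where the last step uses $\log\lambda>4$ and $\log m\le\lambda$. So $\sum_{s\ge1}e^s\omega(s)\le e^{D-2}$, and the supports with $|S|>Dn$ contribute to (4) at most

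$$e^{-Dn}\Big(\sum_{s\ge1}e^s\omega(s)\Big)^n\le e^{-2n}\le2^{-n-1}.$$

The supports with $|S|\le Dn$ thus contribute at least $2^{-n-1}$. There are at most $(2m+1)^{Dn}\le(3m)^{Dn}$ of them: list the actions, mark the last action of each player, and pad with blanks. For each of them $\prod_i(s_i-1)!\,P_S\le1$, and by Hölder's inequality

$$\int_{E_S}J_S\,dx\le\operatorname{vol}(E_S)^{1/3}\Big(\prod_i\frac{\Gamma(1/4)^{s_i}}{\Gamma(s_i/4)}\Big)^{2/3}\le5^{|S|}\operatorname{vol}(E_S)^{1/3}.$$

Hence some $S$ with $|S|\le Dn$ satisfies

$$\operatorname{vol}(E_S)^{1/3}\ge2^{-n-1}(15m\lambda)^{-Dn}\ge(60m\lambda)^{-Dn}.\qquad■$$

## 6 Appendix B. Proof of Lemma 6.

**Proof.** An action combination with law $\bar x$ is obtained by drawing from $x$ and then replacing each coordinate, independently with probability $\gamma$, by a uniformly random action. Let $\mu_x$ be its law conditional on at least $\gamma n/2$ replacements. Then

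$$\mu_x(a)\le m^{-\gamma n/2}\quad\text{for every }a\in A.$$

By Chernoff's bound, $\mu_x$ is within $e^{-\gamma n/8}\le\gamma/6$ of $\bar x$.

The distance between $\mu_x$ and $\mu_{x'}$ is at most the sum over $i$ of the distances between $x^i$ and $x'^i$. So there is a finite grid $X$, with $\log|X|=O(nm\log(nm/\gamma))$, such that every $\mu_x$ is within $\gamma/6$ of $\mu_{x'}$ for some $x'\in X$.

Put $\Lambda=m^{\gamma n/5}$. Given $\phi:A\to[0,1]$, form a random set $P\subset A$ by including each $a$ independently with probability $\phi(a)/\Lambda$. Then $\Lambda\mu_x(P)$ has mean $\mathbb E_{\mu_x}\phi$, and

$$\sum_a(\Lambda\mu_x(a))^2\le m^{-\gamma n/10}.$$

By Hoeffding's inequality, $\Lambda\mu_x(P)$ differs from its mean by more than $\gamma/6$ with probability at most $2\exp(-\gamma^2m^{\gamma n/10}/18)$. For $n\ge n_0$ this is less than $1/(2|X|)$. By Markov's inequality, $|P|\le2m^n/\Lambda$ with probability at least $1/2$.

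We can therefore choose a set $P(\phi)$ with at most $2m^n/\Lambda$ elements for which the error is at most $\gamma/6$ at every point of $X$. This set determines every value $\phi(\bar x)$ to within $\gamma/2$. So if $P(\phi)=P(\phi')$, then $|\phi(\bar x)-\phi'(\bar x)|\le\gamma$ for all $x$.

Apply this to the $nm$ functions $a\mapsto u^i(b,a^{-i})$ of a game, and put two games in the same class if they yield the same $nm$ sets. Within a class, the payoffs $u^i(b,\bar x^{-i})$ differ by at most $\gamma$, and so the regrets at $\bar x$ differ by at most $2\gamma$.

The binary logarithm of the number of classes is at most

$$2nm\cdot m^{n-\gamma n/5}\log_2(m^n+1).$$

For $n\ge n_0$ this is less than $m^{n-\gamma n/6}\le R$. Let $\mathcal U_0$ contain one game from each class. ■
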